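\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nrm}[1]{\Vert #1\Vert}

\title{On Planks, Corrupted Halfspaces, and the Price of Noise\\ Under Adversarial Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
We determine, in every dimension and up to a polylogarithmic factor, which training sets allow a halfspace to be learned from noisy labels. If the clean labels of $n$ arbitrary points determine every unit weight vector to within $\omega$ in some norm, then labels flipped with any constant probability below $1/2$ determine it to within $\omega\cdot\operatorname{polylog}n$. This answers a question of Berend, Kontorovich, Reyzin and Robinson, and it holds for Massart noise as well. Empirical risk minimization, in contrast, can lose a factor proportional to the dimension.
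\end{abstract}

\section{Introduction and previous work}

This paper asks how much label noise costs when nothing is assumed about the training points. Let $S=(x_1,\dots,x_n)$ be arbitrary points of $\R^d$, and let $w$ be an unknown unit vector in some norm. A learner sees the labels $\sign(w\cdot x_i)$, each flipped with probability $\eta<1/2$, and must estimate $w$. \citet{BKRR} introduced this model of learning under adversarial design and analyzed thresholds and intervals on the line. They left open which property of $S$ makes halfspaces learnable under $\ell_p$ loss.

One obstruction is present even without noise. The hyperplanes $x_i^\perp$ cut the unit sphere into cells, and targets in the same cell cannot be told apart. We call the largest diameter of a cell the \emph{mesh} $\omega(S)$. Our main result, Theorem~\ref{thm:main}, says that there is essentially no other obstruction. For every dimension, norm and sample, the best accuracy $\eps^*$ that can be guaranteed with confidence $1-\delta$ satisfies
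\begin{equation}\label{eq:main}
\frac{\omega(S)}2\ \le\ \eps^*\ \le\ \left(\frac{\log (2n/\delta)}{1-2\eta}\right)^{O(1)}\omega(S).
\end{equation}
The exponent is an absolute constant, and the dimension does not appear.

The proof has two halves. The learner can process its data so that a vector with the same signs as the clean labels has a subgaussian posterior distribution. Such a distribution, in turn, cannot be spread over a region much wider than the largest cell. Section~\ref{sec:walk} analyzes a random walk that is used to find large cells. Sections~\ref{sec:signs} and~\ref{sec:cells} contain the two halves. Section~\ref{sec:learning} combines them, treats affine halfspaces with convex constraints, and shows that empirical risk minimization (ERM) does not achieve~\eqref{eq:main}.

\subsection{Planks and decompositions of measures}

The plank theorems of \citet{Bang} and \citet{Ball} give a point of the unit ball at distance at least $1/n$ from each of $n$ hyperplanes. Theorem~\ref{thm:cells} replaces $n$ by a polylogarithm under a subgaussian hypothesis, for distances measured in two prescribed directions. We reach the point by a controlled random walk, an idea familiar from discrepancy theory \citep{Bansal,LM}. We also repeatedly reveal a random fraction of the coordinates, in the spirit of the work of \citet{ALWZ} on spread families.

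Decompositions of a measure into concentrated or weakly correlated pieces appear in \citet{Austin}, \citet{Eldan} and \citet{EM}. Ours rests on the classical optimality conditions for rate--distortion codes and mixture likelihoods \citep{Blahut,Lindsay}. The additional difficulty here is that the pieces must be subgaussian while being selected from noisy data alone.

\subsection{Learning under adversarial design}

For i.i.d.\ samples, the prediction error of halfspaces under random classification noise \citep{AL} and Massart noise is well understood statistically \citep{MN}, and efficient learners are known \citep{BFKV,DGT}. On a fixed sample, the usual union bound shows that ERM disagrees with the target on $k=O((d\log n+\log(1/\delta))/(1-2\eta)^2)$ points. An arc from the target to the estimate then has at most $k+1$ pieces, each inside one cell, so the error is at most $(k+1)\omega(S)$. This is the best comparison with the mesh that we know of, and it loses a factor of $d$. By Proposition~\ref{prop:erm}, ERM really does lose this factor.

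The same estimation problem is studied in one-bit compressed sensing, where robustness to flipped bits has been proved for Gaussian and other random designs \citep{JLBB,PV,DM,MM}. The closest viewpoint is that of \citet{DM}. They note that the largest cell governs noiseless recovery, and they obtain robustness from a stronger property of their random designs: distant targets are separated by a proportional fraction of all the hyperplanes. For random noise, \eqref{eq:main} shows that the noiseless property already suffices.

\section{Controlled random walks}\label{sec:walk}

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, $|\cdot|$ is the Euclidean norm, and $t^-=\max(-t,0)$. All random variables other than Gaussian ones take finitely many values. A random vector $V\in\R^n$ is \emph{$s$-subgaussian} if
\[
\E\exp\langle a,V-\E V\rangle\le \exp(s^2|a|^2/2),\qquad a\in\R^n .
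\]

We want to push each coordinate of a vector away from zero, when pushing one coordinate disturbs the others.

\begin{theorem}\label{thm:walk}
Let $M$ be an $n\times n$ matrix whose rows have Euclidean norm at most $1$, and suppose that $M_{ii}\ge\kappa>0$ for all $i$ in a set $\calI$. Put $\lambda=\sqrt{2\log(40n)}$. For every $u\in\R^n$ and $\rho>0$ there is a centered $\rho$-subgaussian vector $X$ such that, with probability at least $9/10$,
\[
|(MX)_j|\le\lambda\rho\quad\text{for all }j,\qquad
|u_i+(MX)_i|\ge\frac{\kappa^2\rho}{10\lambda}\quad\text{for all }i\in\calI .
\]
\end{theorem}

\begin{proof}
Let $\mu=\kappa^2\rho/(10\lambda)$, and choose an integer $N$ with $\rho/\sqrt N\le\mu$. Give $N$ tokens to each $i\in\calI$. Start from $X=0$ and write $z=u+MX$. As long as some $i\in\calI$ has $|z_i|<\mu$ and a token left, take the least such $i$, spend one of its tokens, and add $\pm\rho/\sqrt N$ to $X_i$ with a fresh fair sign. The walk stops within $nN$ steps.

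Consider any martingale whose increments are fair signs times predictable numbers, with sum of squares at most $s^2$. By $\cosh t\le e^{t^2/2}$, its final value is $s$-subgaussian, and so exceeds $\lambda s$ in absolute value with probability at most $1/(20n)$. This applies to $\langle a,X\rangle$ with $s=\rho|a|$. Hence $X$ is $\rho$-subgaussian, and each bound $|(MX)_j|\le\lambda\rho$ fails with probability at most $1/(20n)$.

Fix $i\in\calI$. Let $\psi$ be a convex function with $\psi'(t)=t$ for $|t|\le2\mu$ and $|\psi'|=2\mu$ elsewhere. If a step changes $z_i$ by $\Delta$, then
\[
\psi(z_i+\Delta)-\psi(z_i)-\psi'(z_i)\Delta\ge0 .
\]
If the step spends a token of $i$, then $|z_i|,|\Delta|\le\mu$, and the left side equals $\Delta^2/2\ge\kappa^2\rho^2/(2N)$. Sum over the steps, as in Tanaka's formula. If $i$ spends all of its tokens, we get
\[
\kappa^2\rho^2/2\le2\mu|(MX)_i|+\Bigl|\sum\psi'(z_i)\Delta\Bigr| .
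\]
The last sum is a martingale of the above kind with $s=2\mu\rho$. Outside an event of total probability $1/10$, all the bounds on $MX$ hold and the right side is at most $4\mu\lambda\rho<\kappa^2\rho^2/2$ for every $i\in\calI$. Then every $i\in\calI$ has a token left when the walk stops, so $|z_i|\ge\mu$.
\end{proof}

\section{Corrupted sign vectors}\label{sec:signs}

We say that $Q$ is \emph{generated from} $Y$ if it is a function of $Y$ and fresh randomness. We write $I(\cdot\,;\cdot)$ for mutual information and $\nrm{V}_{L^2}=(\E|V|^2)^{1/2}$.

We use several standard facts \citep[Chapter 2]{Vershynin}. Subgaussian constants are subadditive, even for dependent vectors, and do not increase under conditional expectation. A vector with independent coordinates, each confined to an interval of length $2s$, is $s$-subgaussian. Finally, if $V$ is $s$-subgaussian, then for every $Q$,
\begin{equation}\label{eq:DV}
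\nrm{\E[V\mid Q]-\E V}_{L^2}^2\le2s^2I(V;Q).
\end{equation}
Indeed, by the Donsker--Varadhan formula, a law at relative entropy $k$ from that of $V$ shifts the mean of $\langle a,V\rangle$ by at most $k+s^2|a|^2/2$. Optimizing over $a$ and averaging over $Q$ gives~\eqref{eq:DV}; compare \citet{RZ}.

\subsection{Subgaussian posteriors}

\begin{theorem}\label{thm:post}
Let $y$ be any random vector in $\{\pm1\}^n$, and let $0<\alpha\le1$. Given $y$, let $z^1,\dots,z^R\in\{\pm1\}^n$ have mutually independent entries with $\E[z^r\mid y]=\alpha y$. There is a variable $A$ generated from $(z^1,\dots,z^R)$, and a decomposition $y=V+D$ into functions of $(y,A)$, such that $V$ is $(3R/\alpha)$-subgaussian conditionally on each value of $A$, and $\E|D|^2\le n4^{-R}$.
\end{theorem}

The proof applies the following lemma once to each $z^r$.

\begin{lemma}\label{lem:rd}
For every random vector $Y$ and $t>0$ there is a variable $Q$ generated from $Y$ such that $Y$ is $t$-subgaussian conditionally on each value of $Q$, and
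\[
2t^2I(Y;Q)\le\nrm{\E[Y\mid Q]-\E Y}_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
On the finite support of $Y$, consider the functions $k_a(x)=\exp(-|x-a|^2/2t^2)$, with $a$ in the convex hull of that support. Their convex hull is compact, so some finite mixture $k=\sum_aq_ak_a$, with all $q_a>0$, maximizes $\E\log k(Y)$. Differentiating in the direction of $k_a$ gives
\begin{equation}\label{eq:kkt}
\E[k_a(Y)/k(Y)]\le1 .
\end{equation}
This extends to all $a\in\R^n$, since projecting $a$ onto the convex hull of the support can only increase $k_a$. Averaging with weights $q_a$ shows that equality holds for each $a$ in the mixture.

Let $\P(Q=a\mid Y)=q_ak_a(Y)/k(Y)$, so that $\P(Q=a)=q_a$. For every $b\in\R^n$, \eqref{eq:kkt} gives
\[
\E[e^{\langle b,Y-a\rangle}\mid Q=a]=e^{t^2|b|^2/2}\,\E[k_{a+t^2b}(Y)/k(Y)]\le e^{t^2|b|^2/2}.
\]
Thus $\E[Y\mid Q]=Q$, and the conditional laws are $t$-subgaussian. By the optimality of $k$,
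\[
I(Y;Q)=\E\log\frac{k_Q(Y)}{k(Y)}\le\E\log\frac{k_Q(Y)}{k_{\E Y}(Y)}
=\frac{\E|Y-\E Y|^2-\E|Y-Q|^2}{2t^2}=\frac{\E|Q-\E Y|^2}{2t^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
We use induction on $R$, starting with $V=0$ and $D=y$. Put $\sigma=1/\alpha$ and $s=3(R-1)\sigma$. Take $A,V,D$ for the first $R-1$ vectors, and condition on a value of $A$ throughout. Write $Y=z^R/\alpha=y+\xi$. Given $y$, the vector $\xi$ is centered and $\sigma$-subgaussian. In particular, $V+\xi$ is $(s+\sigma)$-subgaussian.

Apply Lemma~\ref{lem:rd} to $Y=(V+\xi)+D$ with $t=s+3\sigma$, and let $I=I(Y;Q)$. Since $I(V+\xi;Q)\le I$, inequality~\eqref{eq:DV} yields
\[
(s+3\sigma)\sqrt{2I}\le\nrm{\E[Y\mid Q]-\E Y}_{L^2}\le(s+\sigma)\sqrt{2I}+\nrm{D}_{L^2}.
\]
Hence $2\sigma^2I\le\nrm D_{L^2}^2/4$. Set $V'=\E[Y\mid y,Q]$ and $D'=-\E[\xi\mid y,Q]$, so that $y=V'+D'$. Given $Q$, the vector $V'$ is a conditional expectation of $Y$, so it is $3R\sigma$-subgaussian. Applying~\eqref{eq:DV} conditionally on $y$,
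\[
\nrm{D'}_{L^2}^2\le2\sigma^2I(Y;Q\mid y)\le2\sigma^2I\le\nrm D_{L^2}^2/4 .
\]
Average over $A$, and take $(A,Q)$ as the new variable.
\end{proof}

\subsection{Bounded noise}

Let $h\in\{\pm1\}^n$ and $0\le\eta<1/2$. A random $y\in\{\pm1\}^n$ is an \emph{$\eta$-bounded corruption} of $h$ if
\[
\P\bigl(y_i\ne h_i\mid (y_j)_{j\ne i}\bigr)\le\eta\qquad\text{for all }i .
\]
This includes independent flips of probability $\eta$. It also includes Massart noise, where the flips are independent with unknown probabilities $\eta_i\le\eta$. We write $\beta=1-2\eta$.

\begin{corollary}\label{cor:features}
Let $w$ be a random variable and $0<\delta<1/2$. Given $w$, let $y$ be an $\eta$-bounded corruption of a sign vector $h(w)$. There are a variable $A$ generated from $y$, and a vector $\phi$ and an event $\calE$ determined by $(w,A)$, such that
\begin{enumerate}
\item $\beta/2\le h_i(w)\phi_i\le1$ for all $i$, and $\P(\calE)\ge1-\delta/8$;
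\item whenever $\P(\calE\mid A=a)\ge1/2$, the vector $\phi$ is $C\beta^{-1}\log^2(2n/\delta)$-subgaussian conditionally on $\calE\cap\{A=a\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $R=\lceil\log_4(8n/\delta)\rceil$ and $\alpha=\beta/(2R)$. Generate $z^1,\dots,z^R$ from $y$ by further random flips, and take $A,V,D$ from Theorem~\ref{thm:post}. Put $\phi=\E[y\mid w,A]$.

Given $w$, $(y_j)_{j\ne i}$ and all the $z^r$, the odds that $y_i=h_i(w)$ are at least
\[
\frac{1+\beta}{1-\beta}\left(\frac{1-\alpha}{1+\alpha}\right)^R\ge\frac{1+\beta/2}{1-\beta/2}.
\]
Here we used Bayes' rule and the convexity of $\log\frac{1+t}{1-t}$ on $[0,1)$. Averaging gives $h_i(w)\phi_i\ge\beta/2$.

Let $\calE$ be the event $|\E[D\mid w,A]|\le1$. By Markov's inequality it fails with probability at most $\delta/8$. Given $A=a$, the vector $\E[V\mid w,A]$ is $s$-subgaussian with $s=6R^2/\beta$, and on $\calE$ it is within distance $1$ of $\phi$. If $\P(\calE\mid A=a)\ge1/2$, then for every Euclidean unit vector $e$ and $t>0$,
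\[
\P\bigl(|\langle e,\phi-\E[V\mid A=a]\rangle|>t+1\bigm|\calE,\,A=a\bigr)\le4e^{-t^2/2s^2}.
\]
As $s\ge1$, this tail bound makes $\phi$ conditionally $Cs$-subgaussian.
\end{proof}

\section{Large cells}\label{sec:cells}

Fix a norm $\nrm\cdot$ on $\R^d$, $d\ge2$, and linear functionals $Z_1,\dots,Z_n$. For $T\ge1$, call two points $v,v'$ of the unit ball \emph{$T$-linked} if there are a vector $b$ with $\nrm b\le1$ and an open convex set $O$ containing $v+b/8$ and $v'+b/8$ with the following property. For all $p\in O$ and $0<\tau\le1$, some $q$ satisfies
\begin{equation}\label{eq:linked}
\nrm{q-p}\le\tau,\qquad |Z_i(q)|\ge\frac\tau T\bigl(|Z_i(v)|+|Z_i(v')|\bigr)\quad\text{for all }i .
\end{equation}
From such a $q$ one can move a distance of order $\tau/T$ along $v$ or $v'$ without changing the sign of any $Z_i$.

\begin{theorem}\label{thm:cells}
Let $w$ be a random point of the unit ball, and let $s\ge1$, $0<\gamma\le1$ and $0<\delta<1/2$. Suppose that some $s$-subgaussian vector $\phi=\phi(w)\in[-1,1]^n$ satisfies
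\[
\phi_iZ_i(w)\ge\gamma|Z_i(w)|\qquad\text{for all }i .
\]
Put $L=\log(2nd/\delta)$ and $T=Cs^4L^7/\gamma^7$. Then there is a set $G$ with $\P(w\in G)\ge1-\delta$ in which any two points are $T$-linked.
\end{theorem}

By the theorem of \citet{Ball}, given $n$ functionals $f_i$ of norm one and reals $t_i$, some $x$ in the unit ball has $|f_i(x)-t_i|\ge1/n$ for all $i$. Hence all pairs are $2n$-linked, and we may assume for the rest of the section that $s\le n$ and $1/\gamma\le n$.

We will find $q$ by the walk of Theorem~\ref{thm:walk}. For each $i$ we need either a starting point safely on one side of the hyperplane $Z_i=0$, or a direction that changes $Z_i$ and has little effect on the other functionals. When the sign of $Z_i(w)$ is uncertain, the covariance of $\phi_i$ and $w$ is such a direction. The hard case is a hyperplane that $v$ crosses and few other points do. To handle it, we pass from $v$ to the whole distribution in logarithmically many steps, forgetting part of $v$ at each one.

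\subsection{Capping the functionals}

We first shrink a few points so that no $|Z_j|$ attains its maximum only on a very rare event. Let $\theta=\delta/(2n)$.

\begin{lemma}\label{lem:caps}
There are a function $\chi(w)\in[0,1]$ with $\P(\chi(w)<1)\le n\theta$ and numbers $K_j\ge0$ such that, for each $j$, $\chi(w)|Z_j(w)|\le K_j$ always, with equality with probability at least $\theta$.
\end{lemma}

\begin{proof}
Suppose first that no $Z_j(w)$ vanishes. For $t\in\R^n$, let
\[
F_t(w)=\max\bigl(0,\ \max_j(\log|Z_j(w)|-t_j)\bigr).
\]
Since $n\theta<1$, the function $\theta\sum_jt_j+\E F_t(w)$ tends to infinity with $|t|$. Take a minimizer $t$, and set $K_j=e^{t_j}$ and $\chi=e^{-F_t}$. Decreasing $t_j$ slightly shows that $F_t(w)=\log|Z_j(w)|-t_j$ with probability at least $\theta$. Increasing all the $t_j$ slightly shows that $\P(F_t(w)>0)\le n\theta$.

In general, apply this argument to the numbers $|Z_j(w)|+1/l$. Let $l\to\infty$ along a subsequence on which $\chi$ and the $K_j$ converge and the finitely many events involved are constant.
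\end{proof}

Let $W=\chi(w)w$. The set $G$ will lie in $\{\chi=1\}$, where $Z_j$ vanishes if $K_j=0$. We therefore discard such indices $j$, and rescale the other functionals so that $K_j=1$. Replacing $(Z_i,\phi_i)$ by $(-Z_i,-\phi_i)$ where necessary, we also assume that $m=\E\phi$ has nonnegative coordinates. We still have $\phi_iZ_i(W)\ge\gamma|Z_i(W)|$.

\subsection{A chain that forgets}

Set
\[
\zeta=e^{-C_1L},\qquad R=\lceil2\log_2(1/\zeta)\rceil,\qquad \nu=\frac{\gamma^2}{C_2s^2L},
\]
where $C_1$ is a large absolute constant and $C_2$ is large in terms of $C_1$. Since $n,s,1/\gamma,1/\theta\le e^L$, we can choose $C_1$ so that
\begin{equation}\label{eq:zeta}
2n\zeta\le1,\qquad 4(n+12s^2)\zeta<\gamma^2\theta,\qquad 1200\,n(R+1)^2\zeta\le\gamma .
\end{equation}

We build a Markov chain $U_0=w,U_1,\dots,U_R$, regarding states at different times as distinct. For a state $u$ of $U_r$, write $\E_u$ for expectation given $U_r=u$, and put
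\[
m^u=\E_u\phi,\qquad b^u=\E_uW,\qquad z_i^u=Z_i(b^u),\qquad a_i^u=\E_u|Z_i(W)| .
\]
Call an index $i$ \emph{active} at $u$ if $m_i^u<-\gamma/2$ and $z_i^u<0$. From $U_r=u$, the next state $U_{r+1}=(J,H,Q)$ is drawn as follows.
\begin{enumerate}
\item The set $J$ contains each index independently with probability $\nu$.
\item The list $H$ consists of the pairs $(i,\lceil z_i^u/\zeta\rceil)$ for the $i\in J$ that are active at $u$.
\item The variable $Q$ is generated from $m^{U_r}$ by Lemma~\ref{lem:rd} with $t=2s$, applied to the conditional law of $m^{U_r}$ given $(J,H)$.
\end{enumerate}

\begin{lemma}\label{lem:chain}
The chain has the following properties.
\begin{enumerate}
\item[(a)] Given any state of $U_r$, the vector $\phi$ is $2s\sqrt r$-subgaussian.
\item[(b)] If $i$ is active at $U_r$ and lies in the set $J$ drawn next, then $z_i^{U_{r+1}}\le z_i^{U_r}+\zeta$.
\item[(c)] The probability that some index is active at $U_R$ is less than $\theta\zeta$.
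\end{enumerate}
\end{lemma}

\begin{proof}
By the Markov property, $m^{U_{r+1}}$ and $b^{U_{r+1}}$ are the conditional means of $m^{U_r}$ and $b^{U_r}$ given $U_{r+1}$.

(a) This is trivial for $r=0$. By induction, $\phi-m^{U_r}$ is centered and $2s\sqrt r$-subgaussian given $(U_r,U_{r+1})$. By construction, $m^{U_r}$ is $2s$-subgaussian given $U_{r+1}$. The two bounds on moment generating functions multiply.

(b) The number $z_i^{U_{r+1}}$ is an average of $z_i^u$ over states $u$ that produce the same list $H$ from the same $J$. All these values are within $\zeta$ of $z_i^{U_r}$.

(c) Let $k_r=\E|m^{U_r}-m|^2$, so $k_0\le n$. Since $m_i\ge0$, the expected number of indices active at $U_r$ is at most $4k_r/\gamma^2$. The expected length of $H$ is thus at most $4\nu k_r/\gamma^2$. Each entry of $H$ has at most $2n/\zeta\le\zeta^{-2}$ possible values. Give weight $1-\zeta^2$ to the empty list and $(\zeta^4/2)^l$ to each list of length $l\ge1$. These weights sum to at most $1$, so the entropy of $H$ is at most
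\[
2\zeta^2+\frac{4\nu k_r}{\gamma^2}\log\frac2{\zeta^4}\le2\zeta^2+\frac{k_r}{6s^2}.
\]
Next, Lemma~\ref{lem:rd} gives
\[
8s^2I(U_r;Q\mid J,H)\le\E\bigl|m^{U_{r+1}}-\E[\phi\mid J,H]\bigr|^2\le k_{r+1}.
\]
The set $J$ is independent of $U_r$. By~\eqref{eq:DV}, data processing and the chain rule,
\[
k_{r+1}\le2s^2I(U_r;U_{r+1})\le4s^2\zeta^2+\frac{k_r}3+\frac{k_{r+1}}4 .
\]
Hence $k_{r+1}\le k_r/2+6s^2\zeta^2$, and $k_R\le(n+12s^2)\zeta^2$. By~\eqref{eq:zeta}, $4k_R/\gamma^2<\theta\zeta$.
\end{proof}

\subsection{Directions for the walk}

Our directions will be correlations with subgaussian vectors. To bound their norms we quote two theorems. Let $g$ be a standard Gaussian vector in $\R^n$. By the comparison theorem of \citet{Talagrand} (see \citealp[Section 8.6]{Vershynin}), if $F$ is centered and $B$-subgaussian, then for vectors $f_i$ in any normed space,
\begin{equation}\label{eq:tal}
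\E\Bigl\Vert\sum_iF_if_i\Bigr\Vert\le CB\,\E\Bigl\Vert\sum_ig_if_i\Bigr\Vert .
\end{equation}
By the $K$-convexity estimate of \citet[Chapter 2]{Pisier}, if $\Phi$ is a measurable map into the unit ball of a normed space of dimension $d\ge2$, then
\begin{equation}\label{eq:pis}
\E\Bigl\Vert\sum_ig_i\,\E[g_i\Phi(g)]\Bigr\Vert\le C\log d .
\end{equation}

\begin{lemma}\label{lem:dir}
Let $F$ be centered and $B$-subgaussian. Let $V$ be a random vector on the same probability space, with $\nrm V\le1$ and $|Z_j(V)|\le1$ for all $j$. Put $f_i=\E[F_iV]$. Then, for every $j$ and every centered $\rho$-subgaussian vector $X$,
\[
\Bigl(\sum_iZ_j(f_i)^2\Bigr)^{1/2}\le CB\sqrt L\,\bigl(\E|Z_j(V)|+\zeta\bigr),\qquad
\E\Bigl\Vert\sum_iX_if_i\Bigr\Vert\le C\rho BL .
\]
\end{lemma}

\begin{proof}
Let $e$ be a Euclidean unit vector, $Y=\langle e,F\rangle$ and $t=2B\sqrt{\log(1/\zeta)}$. We have $\E Y^2\le B^2$ and $\P(|Y|>t)\le2\zeta^2$. By Cauchy--Schwarz,
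\[
\sum_ie_iZ_j(f_i)=\E[YZ_j(V)]\le t\,\E|Z_j(V)|+\sqrt2B\zeta,
\]
which gives the first bound.

For the second, let $\Phi(g)$ be a measurable choice of norming functional for $\sum_ig_if_i$, and let $f_i^*=\E[g_i\Phi(g)]$. Using~\eqref{eq:tal} and~\eqref{eq:pis} in the dual space,
\[
\E\Bigl\Vert\sum_ig_if_i\Bigr\Vert=\sum_if_i^*(f_i)=\E\sum_iF_if_i^*(V)\le\E\Bigl\Vert\sum_iF_if_i^*\Bigr\Vert_*\le CB\log d .
\]
Now apply~\eqref{eq:tal} to $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
\emph{Step 1: directions at one state.} For a state $u$ of $U_r$, define
\[
f_i^u=\frac2\gamma\,\E_u[(\phi_i-m_i^u)W],\qquad
\tilde f_i^u=\E_u\Bigl[\Bigl(1-\frac{\mathbf 1_{i\in J}}\nu\Bigr)b^{U_{r+1}}\Bigr]
=\E_ub^{U_{r+1}}-\E_u[b^{U_{r+1}}\mid i\in J].
\]
Here $J$ is the set drawn for $U_{r+1}$, and $\tilde f_i^u=0$ if $r=R$. Let $\Delta_i^u$ be the sum of those of the two vectors on which $Z_i$ is positive. Thus $Z_i(\Delta_i^u)\ge\max(0,Z_i(f_i^u),Z_i(\tilde f_i^u))$.

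The hypothesis on $\phi$ gives
\begin{equation}\label{eq:cov}
\tfrac\gamma2Z_i(f_i^u)\ge\gamma a_i^u-m_i^uz_i^u .
\end{equation}
Since $|m_i^u|\le1$, it follows that
\begin{equation}\label{eq:size}
\gamma a_i^u\le Z_i(\Delta_i^u)+z_i^u+2(z_i^u)^- .
\end{equation}
We claim also that
\begin{equation}\label{eq:rec}
(z_i^u)^-\le Z_i(\Delta_i^u)+
\begin{cases}
\zeta+\E_u(z_i^{U_{r+1}})^-,& r<R,\\
\mathbf 1\{i\text{ is active at }u\},& r=R.
\end{cases}
\end{equation}
We may assume $z_i^u<0$. If $i$ is not active, then $m_i^u\ge-\gamma/2$, and~\eqref{eq:cov} with $a_i^u\ge|z_i^u|$ gives $Z_i(f_i^u)\ge|z_i^u|$. If $i$ is active and $r<R$, then Lemma~\ref{lem:chain}(b) gives $Z_i(\tilde f_i^u)\ge|z_i^u|-\zeta-\E_u(z_i^{U_{r+1}})^-$. If $i$ is active and $r=R$, use $|z_i^u|\le1$.

\emph{Step 2: averaging along the chain.} Call a point in the support of $w$ \emph{good} if the chain started there has an active index at time $R$ with probability at most $\zeta$. By Lemma~\ref{lem:chain}(c), the other points have total probability less than $\theta$. Let $G$ be the set of good points with $\chi=1$. Then $\P(w\notin G)\le(n+1)\theta\le\delta$. By Lemma~\ref{lem:caps}, for each $j$ there is also a good point $w^j$ at which $|Z_j(W)|=1$.

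Fix $v,v'\in G$. Keeping the transition probabilities and all quantities attached to states, start the chain at $v$, at $v'$, or at a uniformly chosen $w^j$, with probability $1/3$ each. Write $\E^*$ for the resulting expectation, and define
\[
b=\frac1{R+1}\sum_{r=0}^R\E^*b^{U_r},\qquad
\Delta_i=\sum_{r=0}^R\E^*\Delta_i^{U_r},\qquad
\sigma_i=\frac\gamma{R+1}\sum_{r=0}^R\E^*a_i^{U_r}.
\]
Then $\nrm b\le1$. The term $r=0$ shows that
\begin{equation}\label{eq:sigma}
\sigma_i\ge\frac{\gamma}{3(R+1)}\Bigl(|Z_i(v)|+|Z_i(v')|+\frac1n\Bigr)\ge400(R+1)\zeta,
\end{equation}
where the last inequality is from~\eqref{eq:zeta}.

Put $N_i=Z_i(\Delta_i)+(R+1)\zeta$. All starting points are good, so iterating~\eqref{eq:rec} gives $\E^*(z_i^{U_r})^-\le N_i$ for every $r$. The case $r=0$ shows that $Z_i(v),Z_i(v')\ge-3N_i$. Averaging~\eqref{eq:size} shows that $Z_i(b)\ge\sigma_i-3N_i$. Now let
\[
\calI=\{i:\ Z_i(\Delta_i)\ge\sigma_i/400\},\qquad
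O=\{p:\ Z_i(p)>\sigma_i/10\text{ for all }i\notin\calI\}.
\]
For $i\notin\calI$ we have $N_i\le\sigma_i/200$ by~\eqref{eq:sigma}. Since $\frac18(1-\frac3{200})-\frac3{200}>\frac1{10}$, the open convex set $O$ contains $v+b/8$ and $v'+b/8$.

\emph{Step 3: the directions interfere little.} Under $\E_u$, each of the families $(f_i^u)_i$ and $(\tilde f_i^u)_i$ has the form required in Lemma~\ref{lem:dir}. The first has $V=W$ and subgaussian constant $4s\sqrt R/\gamma$, by Lemma~\ref{lem:chain}(a). The second has $V=b^{U_{r+1}}$ and constant $1/(2\nu)$. Both constants are at most $B=Cs^2L/\gamma^2$. Dropping some members of a family sets some coordinates of $F$ to zero, which does not increase the constant.

Sum the bounds of Lemma~\ref{lem:dir} along the chain, using the triangle inequality, $|z_j^u|\le a_j^u$, $R\le CL$ and~\eqref{eq:sigma}. With $\Lambda=CBL^{3/2}/\gamma$, we obtain
\begin{equation}\label{eq:inter}
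\Bigl(\sum_iZ_j(\Delta_i)^2\Bigr)^{1/2}\le CB\sqrt L\sum_{r=0}^R(\E^*a_j^{U_r}+\zeta)\le\Lambda\sigma_j,
\qquad
\E\Bigl\Vert\sum_iX_i\Delta_i\Bigr\Vert\le C\rho\Lambda\sqrt L
\end{equation}
for every $j$ and every centered $\rho$-subgaussian $X$.

\emph{Step 4: the walk.} Given $p\in O$ and $0<\tau\le1$, apply Theorem~\ref{thm:walk} with
\[
M_{ji}=\frac{Z_j(\Delta_i)}{\Lambda\sigma_j},\qquad u_j=\frac{Z_j(p)}{\sigma_j},\qquad
\kappa=\frac1{400\Lambda},\qquad\rho=\frac{c\tau}{\sqrt L}.
\]
Its hypotheses hold by~\eqref{eq:inter} and the definition of $\calI$. Let $q=p+\Lambda^{-1}\sum_iX_i\Delta_i$, so that $Z_j(q)=\sigma_j(u+MX)_j$. For small $c$ we have $\lambda\rho\le1/20$, and $\P(\nrm{q-p}>\tau)\le1/2$ by~\eqref{eq:inter}. Hence some outcome satisfies $\nrm{q-p}\le\tau$ together with the conclusions of Theorem~\ref{thm:walk}. For this outcome,
\[
Z_j(q)\ge\frac{\sigma_j}{20}\quad(j\notin\calI),\qquad
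|Z_j(q)|\ge\frac{c\tau\sigma_j}{\Lambda^2L}\quad(j\in\calI).
\]
By~\eqref{eq:sigma}, this is~\eqref{eq:linked} with $T=C\Lambda^2L^2/\gamma=Cs^4L^7/\gamma^7$.
\end{proof}

\section{An application to learning under adversarial design}\label{sec:learning}

We now return to the model of \citet{BKRR}. The sample $S=(x_1,\dots,x_n)$ in $\R^d$ is arbitrary and may contain repetitions. A vector $w$ has clean labels $h_i(w)=\sign(w\cdot x_i)$, with $\sign0=1$. The learner knows $S$ and $\eta$, sees an $\eta$-bounded corruption of $h(w)$, and outputs $\hat w$, possibly using randomness. The labels do not change under positive scaling of $w$, so we fix a norm and take targets on its unit sphere. The mesh is
\[
\omega(S)=\sup\{\nrm{w-w'}:\ \nrm w=\nrm{w'}=1,\ h(w)=h(w')\}.
\]

\subsection{Learning halfspaces under adversarial design}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0\le\eta<1/2$ and $0<\delta<1/2$. For every norm on $\R^d$ and every sample $S$ of $n$ points, there is a learner with the following guarantee. For every unit target $w$ and every $\eta$-bounded corruption of its labels, it outputs a unit vector $\hat w$ such that, with probability greater than $1-\delta$,
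\[
\nrm{\hat w-w}\le C\,\frac{\log^{15}(2n/\delta)}{(1-2\eta)^{11}}\;\omega(S).
\]
Conversely, no learner guarantees an accuracy $\eps<\omega(S)/2$ with this confidence, even without noise.
\end{theorem}

We first combine the two preceding sections, taking $Z_i(w)=w\cdot x_i$.

\begin{lemma}\label{lem:learn}
Let $\calW$ be a finite subset of the unit ball and $T=C\log^{15}(2nd/\delta)/\beta^{11}$. There is a learner with output $\hat w\in\calW$ such that, for every $w\in\calW$ and every $\eta$-bounded corruption of $h(w)$, the points $\hat w$ and $w$ are $T$-linked with probability greater than $1-\delta$.
\end{lemma}

\begin{proof}
Consider the joint laws of $(w,y)$ on $\calW\times\{\pm1\}^n$ under which $y$, given $w$, is an $\eta$-bounded corruption of $h(w)$. They form a polytope. So do the randomized learners, and the probability of failure is bilinear. By the minimax theorem, it suffices to find, for each fixed joint law, a learner that fails with probability at most $5\delta/8$.

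Generate $A$ as in Corollary~\ref{cor:features}. Except with probability $\delta/4$, its value $a$ satisfies $\P(\calE\mid A=a)\ge1/2$. For such $a$, apply Theorem~\ref{thm:cells} to the law of $w$ given $\calE\cap\{A=a\}$, with $s=C\beta^{-1}\log^2(2n/\delta)$, $\gamma=\beta/2$, and $\delta/4$ in place of $\delta$. It gives a set $G_a\subseteq\calW$ in which any two points are $T$-linked. Output any point of $G_a$. The probability of failure is at most $\delta/4+\delta/8+\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\omega=\omega(S)$. If $\eps<\omega/2$, two targets more than $2\eps$ apart have the same labels, and any learner fails on one of them with probability at least $1/2$.

For the upper bound we may assume $d\le n$. Otherwise some unit $w$ is orthogonal to all the $x_i$, so $h(w)=h(-w)$ and $\omega=2$. Apply Lemma~\ref{lem:learn} to a set $\calW$ containing one unit vector for each attainable labeling. Every target is within $\omega$ of its representative. It therefore suffices to show that $T$-linked unit vectors $v,v'$ satisfy $\nrm{v-v'}\le640T\omega$. This is trivial unless $80T\omega<1/4$, which we assume.

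Take any $p\in O$ with $0<\nrm p\le2$, for example $v+b/8$. Let $q$ satisfy~\eqref{eq:linked} with $\tau=\nrm p/8$. Then $7\tau\le\nrm q\le9\tau$; put $\bar q=q/\nrm q$. The vector $q'=q+\frac{\tau}{2T}v$ is nonzero and has the same labels as $q$. Hence
\[
\bigl\Vert q'-\nrm{q'}\,\bar q\bigr\Vert\le\nrm{q'}\,\omega\le10\tau\omega .
\]
So $v$ is within $20T\omega$ of a multiple of $\bar q$. As both are unit vectors, $v$ is within $40T\omega<1/8$ of $\bar q$ or of $-\bar q$. The same holds for $v'$. Thus either $\nrm{v-v'}\le80T\omega$, and we are done, or $\nrm{v+v'}<1/4$.

Suppose the latter, and let $f$ be a functional of norm one with $f(v)=1$. Then $f(v+b/8)>0>f(v'+b/8)$, so some $p$ on the segment between these two points has $f(p)=0$. Since $O$ is open and $d\ge2$, a small move inside the kernel of $f$ ensures $p\ne0$. For this $p$, the construction above gives $|f(\bar q)|\le1/7$. But $v$ is within $1/8$ of $\pm\bar q$, so $|f(\bar q)|\ge7/8$, a contradiction.
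\end{proof}

For independent flips of known probability $\eta$, which is the noise considered by \citet{BKRR}, the exponent $11$ improves to $4$. We use a cloning step in the style of \citet{BBH}. Let $P_{\pm1}$ be the law of $R$ independent signs of mean $\pm\beta/R$. On seeing $y_i$, draw $(z_i^1,\dots,z_i^R)$ from $((1-\eta)P_{y_i}-\eta P_{-y_i})/\beta$. This is a probability law, because the ratio of $P_{-y_i}$ to $P_{y_i}$ is at most $(1+\beta)/(1-\beta)$. Given $w$, the result has law exactly $P_{h_i(w)}$. Theorem~\ref{thm:post} then applies to $h(w)$ itself, Corollary~\ref{cor:features} holds with $\phi=h(w)$, and we may take $\gamma=1$.

\subsection{Affine halfspaces with convex constraints}

The method also accommodates prior knowledge about the target, such as a bound on its $\ell_1$ or nuclear norm. Let the labels now be $h_i(w)=\sign(w\cdot x_i-t_i)$ for arbitrary $x_i\in\R^d$ and $t_i\in\R$. For $d=1$ this includes thresholds. For a set $K$ and a seminorm $\ell$, let $\omega_\ell(K)$ be the supremum of $\ell(w-w')$ over $w,w'\in K$ with equal labels. As before, $\omega_\ell(K)/2$ is a lower bound on the accuracy attainable for targets in $K$.

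\begin{theorem}\label{thm:affine}
Let $K\subset\R^d$ be an origin-symmetric convex body. There is a learner such that, for every $w\in K$ and every $\eta$-bounded corruption of its labels, with probability greater than $1-\delta$,
\[
\ell(\hat w-w)\le C\,\frac{\log^{15}(2nd/\delta)}{(1-2\eta)^{11}}\;\omega_\ell(2K)
\qquad\text{for all seminorms }\ell\text{ simultaneously}.
\]
\end{theorem}

\begin{proof}
Give $\R^{d+1}$ the norm with unit ball $K\times[-1,1]$, and use the sample points $(x_i,-t_i)$. Apply Lemma~\ref{lem:learn} to the vectors $(w,1)$, with one $w\in K$ for each attainable labeling. It suffices to bound $\ell(w-w')$ when $v=(w,1)$ and $v'=(w',1)$ are $T$-linked.

Take $p=v+b/8$ and $\tau=1/8$ in~\eqref{eq:linked}. The vectors $q$ and $q+(v-v')/(16T)$ have the same labels, norms at most $11/8$, and the same last coordinate $\alpha\in[3/4,5/4]$. Dividing by $\alpha$ gives two points of $2K$ with equal labels and with difference $(w-w')/(16T\alpha)$. Hence $\ell(w-w')\le20T\omega_\ell(2K)$.
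\end{proof}

\subsection{Relationship to empirical risk minimization}

The learner of \citet{BKRR} is ERM, which picks a hypothesis with the fewest disagreements with the observed labels. In high dimension it can be drawn far from the target by a region where many noisy labels can be fitted at once. \citet{Chatterjee} found a related failure of least squares.

\begin{proposition}\label{prop:erm}
Fix $0<\eta<1/2$ and the $\ell_p$ norm, $1\le p\le\infty$, and let labels be flipped independently with probability $\eta$. For all large $d$ there are a sample of $O(d^5/\beta^2)$ points with $\omega(S)\le2\pi/d$ and a target for which, with probability $1-o(1)$, every ERM hypothesis has error at least $\eta/100$.
\end{proposition}

On this sample, for fixed $\eta$ and $\delta$, Theorem~\ref{thm:main} gives error $O(d^{-1}\log^{15}d)$.

\begin{proof}
Let $N_{12}=4d$, and $N_{jk}=4d^2$ for the other pairs of coordinates. In the $(j,k)$ coordinate plane, take $N_{jk}$ sample points normal to the lines at angles $(l+\frac12)\pi/N_{jk}$, $0\le l<N_{jk}$. These lines cut the plane into sectors of angle $\pi/N_{jk}$, and the axes and diagonals bisect sectors. Except in the $(1,2)$ plane, repeat each point $\lceil Cd/\beta^2\rceil$ times. Finally, add the \emph{decoys} $e_2-e_1+e_k-e_3$ for $4\le k\le d$.

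Let unit vectors $w,w'$ have equal labels, and let $|w_j|$ be maximal. In each $(j,k)$ plane, the projection of $w'$ is zero or within angle $\pi/N_{jk}$ of that of $w$. Thus $\alpha=w'_j/w_j\ge0$ and $|w'_k-\alpha w_k|\le2\pi/N_{jk}$. Summing over $k$ gives $\nrm{w'-\alpha w}_p\le\pi/d$. Hence $|\alpha-1|\le\pi/d$, and $\omega(S)\le2\pi/d$.

Put $a=\eta/10$ and $\psi=\pi/4-a$. Let the target $w$ be the normalization of $(\cos\psi,\sin\psi,t,\dots,t)$, with $t>0$ sufficiently small. By Hoeffding's inequality, two events hold with probability $1-o(1)$. At least $\eta d/2$ decoys are flipped, and at each repeated point the correct labels outnumber the wrong ones by more than $5d$. There are at most $5d$ other points, so every ERM hypothesis $\hat w$ then agrees with $w$ on the repeated points.

Let $E$ be the number of flipped labels, and suppose that $\nrm{\hat w-w}_p<a/10$. The pair $(w_1,w_2)$ has Euclidean length at least $1/2$, so the angle of $(\hat w_1,\hat w_2)$ is within $a/2$ of $\psi$. The repeated points force $|\hat w_k|\le d^{-2}$ for $k\ge3$. Hence, for large $d$, both $w$ and $\hat w$ label all decoys negatively. They differ on at most $ad+1$ points, so $\hat w$ has at least $E-ad-1$ disagreements with the data.

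Now consider $(1,1,t,t\pm t^2,\dots,t\pm t^2)$, with the signs chosen to match the observed labels of the decoys. It agrees with $w$ on the repeated points and on all but $2ad+1$ points of the $(1,2)$ plane. It therefore has at most $E+2ad+1-\eta d/2=E-3ad+1$ disagreements. For $d>1/a$ this contradicts the minimality of $\hat w$.
\end{proof}

\subsection{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:affine} hold sample by sample. Any bound on the mesh of a random design, with independent points or not, therefore yields a guarantee under Massart noise with no further analysis.

Some loss relative to the mesh is necessary. For many equally spaced lines in the plane, targets at distance about $k\omega(S)$ differ in about $k$ labels. For $\eta\ge1/4$ and small $\delta$, telling them apart requires $k\ge c\log(1/\delta)/(1-2\eta)^2$. Thus the factor in~\eqref{eq:main} must grow polynomially in both $\log(1/\delta)$ and $1/(1-2\eta)$, although we do not expect our exponents to be optimal. Our learner comes from the minimax theorem, and we make no claim about its running time.

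\textbf{Open problem:} Can the guarantee of Theorem~\ref{thm:main} be achieved in polynomial time for the Euclidean norm? Does it hold with the factor $C\log(2n/\delta)/(1-2\eta)^2$?

\end{document}
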